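# Inference and real-time monitoring at the stationarity boundary of RCA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the limit theory of Random Coefficient Autoregressions of any order, with ergodic covariates, at and near the boundary between stationary and explosive behaviour. Information on the covariate coefficients and on the noise variance accumulates there like the local time of a reflected Wiener process. Hence these parameters can be estimated at the boundary, at rate $n^{1/4}$, although the noise variance has been regarded as not estimable without stationarity. We find the limit law along every approach to the boundary: it is normal, mixed normal, or Student's $t$ with two degrees of freedom. The rates for the covariate coefficients cannot be improved. We then construct weighted CUSUM monitoring schemes which control size in all three regimes, including the boundary case left open by Horváth and Trapani (2023). Finally, we show that at the boundary the shortest possible delay in detecting a break in the covariate coefficients is asymptotically the break date times a squared Cauchy variable, and that our scheme attains it.

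## 1. Introduction

Asset prices and epidemic counts can spend long spells close to the line which separates stable from explosive behaviour. It is during such spells that one most wants to know whether an external driver, such as an interest rate or a public health measure, has an effect, and whether that effect has changed. For ordinary autoregressions, the neighbourhood of this line is described by local-to-unity asymptotics (Phillips, 1987) and by the theory of moderate deviations from a unit root (Phillips and Magdalinos, 2007).

In a Random Coefficient Autoregressive (RCA) model, the line is $\gamma=0$, where $\gamma$ is the Lyapunov exponent. The prevailing view is that it needs no theory of its own. The mean autoregressive coefficient has an asymptotically normal estimator whatever the sign of $\gamma$ (Aue and Horváth, 2011), and the additive part of the model is thought to be lost once stationarity fails. Berkes et al. (2009) show that, for $\gamma\ge0$, the averaged quasi-log-likelihood has a limit which does not depend on the noise variance, and Trapani (2021) states that estimating this variance requires stationarity.

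The boundary has nevertheless been an obstacle. Horváth and Trapani (2023; henceforth HT) monitor an RCA(1) model in real time through its Weighted Least Squares (WLS) residuals. When covariates are present they exclude $\gamma=0$, because they lack an exact rate of divergence for the observations. Horváth et al. (2024) exclude it in GARCH models for the same reason.

*Main contributions of this paper*

We study the model of order $p\geq 1$

$$y_i=(\beta+\epsilon_{i,1})^\top Y_{i-1}+\lambda^\top x_i+\epsilon_{i,2},\qquad Y_i=(y_i,\dots,y_{i-p+1})^\top,\tag{1.1}$$

and make four contributions.

First, we obtain the missing rate. At the boundary, $\log|Y_i|$ behaves like a reflected Wiener process, and the time spent at moderate values is proportional to its local time. We give the corresponding law along every sequence with $\gamma\to0$.

Second, we derive the limit laws of WLS estimators of all the parameters. At the boundary, $\lambda$ and the noise variance are estimated at rate $n^{1/4}$. We prove matching lower bounds for $\lambda$, which can be estimated consistently if and only if $\gamma\le0$.

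Third, we give open-ended monitoring schemes for both $\beta$ and $\lambda$ which need no knowledge of the regime.

Fourth, we find the law of the optimal detection delay for a break in $\lambda$ at the boundary. It is proportional to the break date and does not depend on the size of the break. By contrast, for weakly dependent data a fixed break in the mean can be found with logarithmic delay (Bastian and Kutta, 2025).

The closest probabilistic work concerns affine recursions with i.i.d. inputs and $\gamma=0$. Recurrence and uniqueness of the invariant Radon measure are due to Babillot et al. (1997) for scalar coefficients, and to Aoun et al. (2024, 2026) for matrices. For the logarithmic growth of positive scalar recursions, see Hitczenko and Wesołowski (2011).

Occupation laws and mixed normal limits are classical for null recurrent chains, once the regular variation of their return times is known (Darling and Kac, 1957; Höpfner and Löcherbach, 2003). Related phenomena appear in Park and Phillips (2001), who obtain the rate $n^{1/4}$ for integrable functions of a random walk, and in Lu (2026), who studies critical branching processes. These results do not cover (1.1): our covariates are merely ergodic, so no regeneration is available, and $\gamma$ may drift with the sample size.

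Section 2 sets out the assumptions and the statistics, Section 3 contains the results, and Section 4 discusses their scope. Lemmas and proofs are in Sections A and B.

NOTATION. We write $|\cdot|$ for the Euclidean norm, $\log^+=\max(\log,0)$, and $\nu(f)=\int f\,d\nu$. The symbol $\Rightarrow$ denotes weak convergence, which is locally uniform for processes. $W$ is a standard Wiener process of the appropriate dimension. Non-integer indices are rounded down, and $c,C$ are positive constants which may vary between appearances.

## 2. Estimation and sequential monitoring of RCA models with covariates

In (1.1), $Y_0$ is fixed, $x_i\in\mathbb R^d$, and $\theta=(\beta^\top,\lambda^\top)^\top$.

**Assumption 2.1.** *(i) $\{\epsilon_{i,1}\}$ and $\{\epsilon_{i,2}\}$ are mutually independent i.i.d. sequences in $\mathbb R^p$ and $\mathbb R$, with zero means and finite fourth moments. (ii) Both have strictly positive, continuously differentiable densities with finite Fisher information for location.*

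**Assumption 2.2.** *$\{x_i,\ i\in\mathbb Z\}$ is stationary, ergodic and independent of the errors, and $Ex_1x_1^\top$ is finite and nonsingular.*

Assumption 2.1 covers Gaussian errors, and Student errors with more than four degrees of freedom. It is stronger than its counterpart in HT. Assumption 2.2 imposes no rate of weak dependence, and allows for an intercept and for long memory.

Put $\Omega=E\epsilon_{1,1}\epsilon_{1,1}^\top$ and $\sigma^2=E\epsilon_{1,2}^2$. Let $A_i$ be the companion matrix with first row $(\beta+\epsilon_{i,1})^\top$, and let $\mathbf e=(1,0,\dots,0)^\top$. Then

$$Y_i=A_iY_{i-1}+(\lambda^\top x_i+\epsilon_{i,2})\mathbf e,\qquad \gamma=\gamma(\beta)=\lim_{n\to\infty} n^{-1}\log\|A_n\cdots A_1\|\quad\text{a.s.}$$

For $p=1$, $\gamma=E\log|\beta+\epsilon_{1,1}|$.

### 2.1. WLS estimators

Let $w(y)=1/(1+|y|^2)$, $w_i=w(Y_{i-1})$, and

$$a_i=w_i^{1/2}Y_{i-1},\qquad b_i=w_i^{1/2}x_i,\qquad z_i=(a_i^\top,b_i^\top)^\top,\qquad \zeta_i=\epsilon_{i,1}^\top a_i+\epsilon_{i,2}w_i^{1/2}.$$

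Then $w_i^{1/2}y_i=z_i^\top\theta+\zeta_i$, and $\zeta_i$ has conditional variance $a_i^\top\Omega a_i+\sigma^2w_i$.

Let $\widehat\theta_n$ be the least squares estimator in this regression over $1\le i\le n$, with residuals $\widehat\zeta_i$. Let $G_n=\sum_{i\le n}z_iz_i^\top$, and let $\widehat V_n$ be the $\lambda$-block of $G_n^{-1}(\sum_{i\le n}z_iz_i^\top\widehat\zeta_i^2)G_n^{-1}$. Finally, $(\widehat\Omega_n,\widehat\sigma_n^2)$ minimises $\sum_{i\le n}(\widehat\zeta_i^2-a_i^\top\Omega a_i-\sigma^2w_i)^2$ over symmetric $\Omega$ and real $\sigma^2$.

### 2.2. Weighted CUSUM detectors

As in Chu et al. (1996), the parameters are constant over a training sample $1\le i\le m$. The null hypothesis $H_0$ is that they remain constant afterwards. With residuals computed from $\widehat\theta_m$, define

$$Z_m^\beta(k)=\sum_{i=m+1}^{m+k}a_i\widehat\zeta_i,\qquad \widehat C_m^\beta=I+\sum_{i=1}^ma_ia_i^\top\widehat\zeta_i^2.$$

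Define $Z_m^\lambda(k)$ and $\widehat C_m^\lambda$ in the same way, with $b_i$ in place of $a_i$. For $p=1$, $|Z_m^\beta(k)|$ is the detector of HT.

The two detectors run on different clocks:

$$s_k^\beta=\frac km,\qquad s_k^\lambda=\frac{1+N_{m+k}-N_m}{N_m},\qquad N_n=1+\sum_{i=1}^n|b_i|^2.$$

Measuring time by accumulated information is an idea we take from Lai and Siegmund (1983).

Fix $0\le\psi<1/2$, and let $g(s)=(1+s)^{1-\psi}s^\psi$ be the boundary function of Horváth et al. (2004). The stopping times are

$$\tau_m^\bullet=\inf\big\{k\ge1:\ |(\widehat C_m^\bullet)^{-1/2}Z_m^\bullet(k)|\ge q_\alpha^\bullet\, g(s_k^\bullet)\big\},\qquad\bullet\in\{\beta,\lambda\}.$$

Here $q_\alpha^\bullet$ is the upper $\alpha$-quantile of $\sup_{0<t\le1}|W(t)|/t^\psi$, with $W$ of dimension $p$ or $d$ respectively.

## 3. Asymptotics

### 3.1. Growth and occupation times near the boundary

Let the sample of size $n$ be generated with parameter $\theta_n\to\theta_0$, where $\gamma(\beta_0)=0$, and put $\gamma_n=\gamma(\beta_n)$. We distinguish three cases, one of which always occurs along a subsequence.

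| Case | Limit of $n^{1/2}\gamma_n$ | $r_n$ | $\ell$ |
|---|---|---|---|
| I (mildly stationary) | $-\infty$ | $-n\gamma_n$ | $1$ |
| II (local to the boundary) | $\mu\in\mathbb R$ | $n^{1/2}$ | $\ell_\mu(1)$ |
| III (mildly explosive) | $+\infty$ | $1/\gamma_n$ | exponential with mean $v^2/2$ |

In the table, $\ell_\mu(t)=\max_{s\le t}(-vW(s)-\mu s)$, and $v>0$ is defined after Lemma A.1. For $p=1$, $v^2=\operatorname{Var}\log|\beta_0+\epsilon_{1,1}|$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. There is a measure $\nu$ on $\mathbb R^p\times\mathbb R^d$, equivalent to the product of Lebesgue measure and the law of $x_1$, and the same for all sequences $\theta_n\to\theta_0$, with the following property. Every continuous $f$ with $|f(y,x)|\le C(1+|x|^2)(1+|y|)^{-\delta}$ for some $\delta>0$ is $\nu$-integrable, and in each of Cases I–III*

$$\frac1{r_n}\sum_{i=1}^nf(Y_{i-1},x_i)\Rightarrow\nu(f)\,\ell,$$

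*jointly for finitely many $f$. In Case II, moreover,*

$$n^{-1/2}\Big(\log^+|Y_{nt}|,\ \sum_{i\le nt}f(Y_{i-1},x_i)\Big)\Rightarrow\big(vW(t)+\mu t+\ell_\mu(t),\ \nu(f)\ell_\mu(t)\big).$$

### 3.2. Estimation

Theorem 3.1 identifies $r_n\ell$ as the effective sample size for the additive part of (1.1).

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. In each of Cases I–III:*

*(i) $n^{1/2}(\widehat\beta_n-\beta_n)$ and $n^{1/2}(\widehat\Omega_n-\Omega)$ have centred normal limits.*

*(ii) There are nondegenerate centred normal variables $\mathcal N_\lambda$ and $\mathcal N_\sigma$, each independent of $\ell$, such that*

$$r_n^{1/2}(\widehat\lambda_n-\lambda_n)\Rightarrow\ell^{-1/2}\mathcal N_\lambda,\qquad r_n^{1/2}(\widehat\sigma_n^2-\sigma^2)\Rightarrow\ell^{-1/2}\mathcal N_\sigma.$$

*The covariance of $\mathcal N_\lambda$ is $\nu(wxx^\top)^{-1}\,\nu\big(w^2(y^\top\Omega y+\sigma^2)xx^\top\big)\,\nu(wxx^\top)^{-1}$.*

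*(iii) $(\widehat\lambda_n-\lambda_n)^\top\widehat V_n^{-1}(\widehat\lambda_n-\lambda_n)\Rightarrow\chi_d^2$.*

At the boundary the rate in (ii) is $n^{1/4}$. The information on $\sigma^2$ is of order $n^{1/2}$, which is why it vanishes from the averaged likelihood of Berkes et al. (2009).

In Case III, $\ell$ is a multiple of a $\chi^2_2$ variable, so the limits are scaled Student laws with two degrees of freedom. They are the counterpart of the Cauchy limit of Phillips and Magdalinos (2007). By (iii), the usual Wald test is valid along every approach to the boundary.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. The following statements are true even if all parameters other than $\lambda$ are known.*

*(i) In each of Cases I–III, for every $\varepsilon>0$ there is $\delta>0$ such that, if $|\lambda_n'-\lambda_n|=2\delta r_n^{-1/2}$, every estimator $\widetilde\lambda_n$ satisfies*

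$$\liminf_{n\to\infty}\max_{\lambda\in\{\lambda_n,\lambda_n'\}}P_\lambda\{|\widetilde\lambda_n-\lambda|\ge\delta r_n^{-1/2}\}\ge\tfrac12-\varepsilon.$$

*(ii) For fixed $\beta$, an estimator which is consistent for every $\lambda$ exists if and only if $\gamma(\beta)\le0$.*

In particular, the rate $m^{-1/2}$ stated for the explosive case in Lemma C.9 of HT can hold only for the $\beta$-component of the estimator.

### 3.3. Monitoring under the null

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta$ be fixed and arbitrary. Then, under $H_0$,*

$$\lim_{m\to\infty}P\{\tau_m^\beta<\infty\}=\alpha,\qquad \lim_{m\to\infty}P\{\tau_m^\lambda<\infty\}=\begin{cases}\alpha,&\gamma\le0,\\0,&\gamma>0.\end{cases}$$

The same critical values thus serve in all regimes. When $\gamma>0$ the clock $N_n$ stays bounded, and the second scheme falls silent by itself.

### 3.4. Monitoring under the alternative

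Let $H_A$ be the alternative under which $\lambda$ is replaced by $\lambda+\Delta_m$ for $i>m+k^*$. Write $P_0$ and $P_A$ for the laws under $H_0$ and $H_A$, and define the return time

$$R_m=\inf\{k\ge k^*:\ |Y_{m+k}|\le m\}.$$

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold, with $\theta$ fixed and $\gamma=0$. Suppose that $k^*/m$ and $\Delta_m$ have finite limits, and that $m^{1/4}|\Delta_m|\to\infty$. Then:*

*(i) under $P_A$, $(R_m-k^*)/(m+k^*)\Rightarrow\mathcal C^2$, where $\mathcal C$ is standard Cauchy;*

*(ii) every sequence of stopping rules $\tau_m$ satisfies $P_A\{\tau_m\le R_m\}-P_0\{\tau_m\le R_m\}\to0$;*

*(iii) $P_A\{\tau_m^\lambda\le R_m+\varepsilon m\}\to1$ for every $\varepsilon>0$.*

By (ii), an alarm before $R_m$ is asymptotically no more likely with the break than without it. This holds even for a rule which knows $\theta$, $k^*$ and $\Delta_m$. By (iii), our scheme stops no later than $R_m$ to first order.

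The optimal delay is therefore $(m+k^*)\mathcal C^2$. Its median is the age of the series at the break, and the limit law has infinite mean.

## 4. Discussion and conclusions

The boundary of an RCA model is a statistical regime of its own. It resembles the explosive regime as regards $\beta$ and $\Omega$. Information on $\lambda$ and $\sigma^2$ keeps arriving, but only during rare returns to moderate values. The local time of these returns determines the rates of estimation, the limit laws, the clock for monitoring and the optimal delay.

We have assumed smooth positive error densities and strictly exogenous covariates. The lower bounds concern $\lambda$ only. The monitoring results are pointwise in $\theta$, and do not cover $\psi=1/2$ or Page-CUSUM detectors. We have not studied finite samples, where a slow approach to the limits should be expected, since the effective sample size is of order $n^{1/2}$.

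## A. Preliminary lemmas

Assumptions 2.1 and 2.2 are in force, and constants are uniform over $\theta$ in a compact set. The $\sigma$-field $\mathcal F_i$ is generated by $Y_0$, the whole covariate sequence, and the errors up to time $i$. We write $\bar y=y/|y|$, with $\bar0=\mathbf e$.

We use two martingale facts. The martingale CLT (Helland, 1982) gives a normal limit if the conditional Lindeberg condition holds and the predictable variation converges in probability to a constant. It gives a Wiener limit if, along a family of stopping times indexed by $t$, this constant is proportional to $t$. By Lenglart's inequality, a martingale with predictable variation $O_P(c_n)$ has maximum $O_P(c_n^{1/2})$, and likewise for $o_P$.

Finite Fisher information implies that shifting $\epsilon_{1,1}$ or $\epsilon_{1,2}$ by $t$ moves its law by at most $C|t|$ in Hellinger distance, hence in total variation. The same then holds for $\epsilon_{1,1}^\top u$, uniformly over $|u|=1$. Testing on half-lines shows that $\epsilon_{1,2}$ and $\epsilon_{1,1}^\top u$ have densities bounded by $C$.

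Let $Y'=A_1y+(\lambda^\top x+\epsilon_{1,2})\mathbf e$ denote one step from the state $y$ with covariate value $x$. The density bounds give

$$P\{|Y'|\le t\}\le Ct/(1+|y|).\tag{A.1}$$

The first lemma is the usual martingale approximation for matrix products (cf. Benoist and Quint, 2016), made uniform in $\beta$. Let $Q_\beta$ be the Markov kernel of $u\mapsto\overline{A_1u}$ on the unit sphere.

**Lemma A.1.** *(i) $Q_\beta$ has a unique invariant law $\pi_\beta$, which is equivalent to the uniform law. If $\varphi(\beta,u)$ is jointly continuous, then $\pi_\beta(\varphi)$ is continuous in $\beta$, and $\chi-Q_\beta\chi=\varphi-\pi_\beta(\varphi)$ has a jointly continuous solution $\chi$.*

*(ii) $\gamma(\beta)$ is continuous. There is a jointly continuous $\chi$ such that, with $F(y)=\log|y|+\chi(\beta,\bar y)$, the variable $\xi(u)=F(A_1u)-F(u)-\gamma$ has mean zero, a bounded fourth moment, and a positive, jointly continuous variance $v^2(\beta,u)$.*

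*Proof.* (i) The coordinates of $A_p\cdots A_1u$ are generated one at a time. Given the current vector $z\neq0$, the next coordinate is distributed as $(\beta+\epsilon_{1,1})^\top z$. Its density is positive, and is bounded below when $\beta$, $z\ne0$ and the argument range over compact sets.

Thus $A_p\cdots A_1u$ has an a.e. positive density, which is at least $c$ on $[1,2]^p$. This is Doeblin's condition, so $Q_\beta^n(u,\cdot)\to\pi_\beta$ geometrically in total variation, uniformly in $(\beta,u)$. Since $Q_\beta$ preserves joint continuity, we may take $\chi=\sum_{n\ge0}(Q_\beta^n\varphi-\pi_\beta(\varphi))$.

(ii) All moments of $\log|A_1u|$ are uniformly bounded, because $P\{|A_1u|\le t\}\le Ct$ and $E\|A_1\|<\infty$. So (i) applies to $\varphi(\beta,u)=E\log|A_1u|$.

Then $F(A_n\cdots A_1u)-n\pi_\beta(\varphi)$ is a martingale whose increments have bounded variance. The strong law, applied to each basis vector $u$, gives $\pi_\beta(\varphi)=\gamma$. Continuity of the variance follows from uniform integrability. It is positive because $\xi(u)$ is unbounded above. ∎

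We put $v^2=\pi_{\beta_0}(v^2(\beta_0,\cdot))$ and $V=\max(F,0)$, with $V(0)=0$. The function $V$ is continuous, vanishes near the origin, and satisfies $|V(y)-\log^+|y||\le C$. Let

$$D=V(Y')-V(y),\qquad h_\theta(y,x)=ED-\gamma,\qquad\kappa(y,x)=\frac{1+|x|}{1+|y|}.$$

**Lemma A.2.** *We have $ED^4\le C(1+\kappa^{1/2})$ and, for measurable $\chi$ with $|\chi|\le1$,*

$$|h_\theta(y,x)|+|\operatorname{Var}D-v^2(\beta,\bar y)|+|E\chi(\overline{Y'})-Q_\beta\chi(\bar y)|\le C\kappa^{1/2}.$$

*Moreover, $h_\theta(y,x)$ is continuous in $(\theta,y)$.*

*Proof.* We have $D\le C+\log(1+\|A_1\|+|\epsilon_{1,2}|+\kappa)$, and (A.1) gives $P\{D\le-t\}\le Ce^{-t}$. This proves the moment bound and, by uniform integrability, the continuity. It also proves the displayed bound when $\kappa$ is bounded away from zero.

If $\kappa$ is small, then $|y|$ is large and $F(y)>0$. The vectors $Y'/|y|$ and $A_1\bar y$ differ only in their first coordinate, by $(\lambda^\top x+\epsilon_{1,2})/|y|$. Their laws are therefore within $C\kappa$ in total variation. Also $P\{F(A_1y)<0\}\le C\kappa$.

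Hence there is a coupling under which, outside an event of probability $C\kappa$, the two directions agree and $D=\xi(\bar y)+\gamma$. The Cauchy–Schwarz inequality and the fourth moment bounds complete the proof. ∎

Let $X_i=(x_{i+j})_{j\in\mathbb Z}$ be the covariate path seen from time $i$. A generic path is denoted by $\omega$, and its shift by $\omega^+$. For measurable $f(y,\omega)$, set

$$\rho(y)=(1+\log^+|y|)^{-3/2},\qquad\|f\|=E\sup_y\frac{|f(y,X_0)|}{\rho(y)},\qquad S_n(f)=\sum_{i=0}^{n-1}f(Y_i,X_i).$$

We use $\rho$ for scalar arguments too. A function $f(y,x)$ is identified with $f(y,\omega_1)$, so that $S_n(f)=\sum_{i\le n}f(Y_{i-1},x_i)$.

**Lemma A.3.** *Let $Y_0$ be possibly random, with $(Y_0,X_0)$ independent of the subsequent errors, and let $\|f\|<\infty$.*

*(i) $ES_n(|f|)\le C\|f\|(n^{1/2}+n|\gamma|)$.*

*(ii) If $\gamma>0$ and $T\ge C$, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-C/T$ and*

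$$E\Big(1_{\mathcal E}\sum_{i\ge T/\gamma^2}|f(Y_i,X_i)|\Big)\le C\|f\|\gamma^{-1/2}.$$

*In particular, $S_\infty(|f|)<\infty$ a.s.*

*Proof.* We first remove the covariates. Let $\Lambda_i^2=\sum_{j=1}^i|A_i\cdots A_{j+1}\mathbf e|^2\ge1$, and condition on $Y_0$, the covariates and all the matrices. Some coordinate of $Y_i$ is then a constant plus a linear combination of the $\epsilon_{j,2}$, whose coefficient vector has norm at least $\Lambda_i/\sqrt p$.

A linear combination, with coefficient vector of norm one, of independent variables with densities at most $C$ has density at most $\sqrt2C$ (Rudelson and Vershynin, 2015, Theorem 1.2). So the conditional probability of $\{|Y_i|\le\Lambda_i^{1/2}\}$ is at most $C\Lambda_i^{-1/2}$. It follows that

$$E\big(\rho(Y_i)\mid Y_0,X_0,A_1,A_2,\dots\big)\le C\rho(\Lambda_i).\tag{A.2}$$

Let $Y_i^0$ be the chain started at zero with all covariates equal to zero. Given the matrices, $|Y_i^0|^2$ has mean $\sigma^2\Lambda_i^2$. Markov's inequality yields $E\rho(\Lambda_i)\le CE\rho(Y_i^0)$. By independence,

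$$E|f(Y_i,X_i)|\le C\|f\|\,E\rho(Y_i^0).\tag{A.3}$$

(i) Take $x=0$ and $J>0$. On the event $\{\epsilon_{1,1}^\top\bar y\ge J+|\beta|,\ \epsilon_{1,2}\ge J\}$ we have $|Y'|\ge J(1+|y|)$. Therefore $\inf_yP\{D\ge t\}>0$ for every $t$.

Let $\Phi$ be the continuously differentiable convex function which vanishes on $[0,t_0]$ and has $\Phi''(t)=(1+t)^{-3/2}$ for $t>t_0$. Then $0\le\Phi'\le2$. If $t=V(y)\ge t_0$, convexity and Lemma A.2 give

$$E\Phi(t+D)-\Phi(t)\ge-2|\gamma|-Ce^{-t/2}+\tfrac12(2+t)^{-3/2}P\{D\ge1\}.$$

If $t<t_0$, the left side is at least $\Phi(t_0+1)P\{D\ge t_0+1\}$. For a large fixed $t_0$ it is thus at least $c\rho(y)-2|\gamma|$ for all $y$. Summing over time,

$$c\sum_{i<n}E\rho(Y_i^0)\le2EV(Y_n^0)+2n|\gamma|.$$

Lemma A.2 also gives $EV^2(Y_{i+1}^0)-EV^2(Y_i^0)\le2|\gamma|EV(Y_i^0)+C$. Hence $q^2=\max_{i\le n}EV^2(Y_i^0)$ satisfies $q^2\le2n|\gamma|q+Cn$, so that $q\le C(n^{1/2}+n|\gamma|)$. Together with (A.3), this proves (i).

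(ii) Let $\mathcal E=\{\log\Lambda_i\ge i\gamma/2\text{ for all }i\ge T/\gamma^2\}$. We have $\Lambda_i\ge|A_i\cdots A_2\mathbf e|$. By Lemma A.1, the logarithm of the right side is $i\gamma+O(1)$ plus a martingale whose increments have bounded variance. The Hájek–Rényi inequality gives $P(\mathcal E^c)\le C/T$.

By (A.2), the expectation in (ii) is at most $C\|f\|\sum_{i\ge T/\gamma^2}(i\gamma)^{-3/2}\le C\|f\|\gamma^{-1/2}$. Letting $T\to\infty$ gives the last claim. ∎

The next lemma takes the place of regeneration. It adapts the Hahn–Banach proof of the mean ergodic theorem.

Let $C_\rho$ be the space of continuous $\varphi$ on $\mathbb R^p$ with $\varphi/\rho\to0$ at infinity, normed by $\sup|\varphi|/\rho$. Let $\mathcal B$ be the Banach space of integrable $C_\rho$-valued functions of $\omega$, with the norm $\|\cdot\|$. The transition operator of the Markov chain $(Y_i,X_i)$ is

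$$\mathcal T_\theta f(y,\omega)=Ef(Y',\omega^+),\qquad x=\omega_1.$$

By (A.1), $E\rho(Y')\le C\rho(y)$. If $\varphi$ is continuous with compact support, then $E\varphi(Y')$ is continuous in $(\theta,y)$ and uniformly $O(1/|y|)$. By density and dominated convergence, $\mathcal T_\theta$ is a bounded operator on $\mathcal B$, and $\theta\mapsto\mathcal T_\theta f$ is continuous for each $f\in\mathcal B$.

**Lemma A.4.** *Let $\gamma(\beta_0)=0$. There is a bounded, $\mathcal T_{\theta_0}$-invariant functional $\nu(f)=E\int f(y,X_0)\nu_{X_0}(dy)$ on $\mathcal B$ with the following properties.*

*(i) Either $\nu=0$, or $\nu_\omega$ is a positive measure equivalent to Lebesgue measure for a.e. $\omega$.*

*(ii) Let $\theta_n\to\theta_0$, $k_n\to\infty$, and $f_n\to f$ in $\mathcal B$, with $\nu(f)=0$. Then, for initial values as in Lemma A.3,*

$$\max_{k\le k_n}|S_k(f_n)|=o_P(k_n^{1/2}+k_n|\gamma_n|).$$

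*Proof.* Write $\mathcal T=\mathcal T_{\theta_0}$. Since $C_\rho$ is separable, every bounded functional on $\mathcal B$ is given by a measurable family of signed Radon measures $\nu_\omega$ with $\operatorname{ess\,sup}_\omega|\nu_\omega|(\rho)<\infty$ (Edwards, 1965, Theorem 8.18.2). Let $\mathcal K_\omega$ be the kernel of $y\mapsto Y'$ with $x=\omega_1$. Invariance means that $\nu_{\omega^+}=\nu_\omega\mathcal K_\omega$ a.e.

We show that, if $\nu$ is invariant, so is $|\nu|$. The measure $\mathfrak d_\omega=|\nu_\omega|\mathcal K_\omega-|\nu_{\omega^+}|$ is nonnegative. Take a smooth $\phi$ with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$, and let $\phi_j(y)=\phi(V(y)/j)$. By stationarity,

$$E\,\mathfrak d_{X_0}(\phi_j)=|\nu|(\mathcal T\phi_j-\phi_j)\le C\|\mathcal T\phi_j-\phi_j\|.$$

Suppose that $V(y)\le3j$. Taylor's formula, Lemma A.2 and $\gamma=0$ give $|\mathcal T\phi_j-\phi_j|\le C\kappa^{1/2}/j+C/j^2$, while $\rho(y)\ge cj^{-3/2}$. If instead $V(y)>3j$, (A.1) gives $|\mathcal T\phi_j-\phi_j|\le Ce^{-V(y)/3}$. Hence $\|\mathcal T\phi_j-\phi_j\|\to0$, and Fatou's lemma yields $\mathfrak d_\omega=0$ a.e.

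The positive and negative parts $\nu^\pm$ are therefore invariant. The events $\{\nu^\pm_\omega\ne0\}$ are shift invariant, so each has probability zero or one. The composition of $p$ consecutive kernels has a strictly positive density. Thus a part which is not zero is equivalent to Lebesgue measure for a.e. $\omega$. As the two parts are mutually singular, one of them vanishes.

It follows that an invariant functional which annihilates $\rho^2$ is zero. The invariant functionals thus form a space of dimension at most one. We let $\nu$ be a nonnegative generator of this space, which proves (i).

By the Hahn–Banach theorem, the kernel of $\nu$ is the closure of the range of $\mathcal T-I$. Given $\varepsilon>0$, we can therefore choose a bounded $\varphi\in\mathcal B$ such that $\|f_n-(\mathcal T_{\theta_n}-I)\varphi\|\le\varepsilon$ for all large $n$.

The sum $S_k((\mathcal T_{\theta_n}-I)\varphi)$ is a bounded term plus a martingale. The variance of this martingale is at most $\sup|\varphi|\cdot ES_{k+1}(|\varphi|)$. With $c_n=k_n^{1/2}+k_n|\gamma_n|$, Doob's inequality and Lemma A.3(i) give

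$$E\max_{k\le k_n}|S_k(f_n)|\le C_\varphi c_n^{1/2}+C\varepsilon c_n.$$

Since $\varepsilon$ is arbitrary, (ii) follows. ∎

Set $t_n=n$ in Cases I and II, and $t_n=\gamma_n^{-2}$ in Case III. In every case $t_n^{1/2}+t_n|\gamma_n|=O(r_n)$, $r_n\to\infty$ and $r_n=o(t_n)$. Define

$$M_k=\sum_{i=1}^k\big(V(Y_i)-E(V(Y_i)\mid\mathcal F_{i-1})\big),\qquad L_k=\max_{0\le j\le k}(-M_j-j\gamma_n).$$

**Lemma A.5.** *(i) Let $\varphi$ be continuous on the closed unit ball. In Cases I–III, $k_n^{-1}\sum_{i\le k_n}\varphi(a_i)\to\pi_{\beta_0}(\varphi)$ in probability whenever $k_n\to\infty$. For fixed $\theta$ with $\gamma\ge0$, the averages converge a.s. to $\pi_\beta(\varphi)$.*

*(ii) In Cases I–III, $t_n^{-1/2}M_{t_nt}\Rightarrow vW(t)$.*

*(iii) The functional $\nu$ can be normalised so that $\nu(h_{\theta_0})=1$. In Cases I–III we then have, for every $f\in\mathcal B$ and $T>0$, uniformly in $k\le Tt_n$,*

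$$S_k(f)=\nu(f)L_k+o_P(r_n),\qquad V(Y_k)=M_k+k\gamma_n+L_k+o_P(r_n).$$

*(iv) For $\theta=\theta_0$ and $f\in\mathcal B$, $S_n(f)/S_n(\rho^2)\to\nu(f)/\nu(\rho^2)$ a.s.*

*Proof.* (i) Lemma A.3(i) gives $S_{k_n}(\kappa^{1/2})/k_n\to0$ in probability. For fixed $\gamma=0$ the convergence is a.s., as is seen by summing the expectations over dyadic $k$. For fixed $\gamma>0$ it is a.s. by Lemma A.3(ii).

By Lemmas A.1(i) and A.2, $\sum_{i<k}(\varphi(\bar Y_i)-\pi_\beta(\varphi))$ is a martingale with bounded increments plus $O(1+S_k(\kappa^{1/2}))$. The claim follows from uniform continuity and $|a_i-\bar Y_{i-1}|\le w_i$.

(ii) By Lemma A.2 and the argument just given, the predictable variation of $M_{t_nt}$ is $v^2t_nt+o_P(t_n)$. The increments have bounded fourth moments, so the martingale CLT applies.

(iii) The definitions give a discrete Tanaka formula:

$$V(Y_k)=V(Y_0)+M_k+k\gamma_n+S_k(h_{\theta_n}).\tag{A.4}$$

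By Lemma A.2, $h_{\theta_n}\to h_{\theta_0}$ in $\mathcal B$.

Suppose that $\nu(h_{\theta_0})\le0$. Then $\nu(h_{\theta_0}+q\rho^2)=0$ for some $q\ge0$. Taking $\theta_n=\theta_0$ in Lemma A.4, we obtain $0\le V(Y_n)\le M_n+o_P(n^{1/2})$, which contradicts (ii). So $\nu\neq0$, and it can be normalised as stated.

Choose a continuous $f_0(y)\ge0$ with $\nu(f_0)=1$, supported in a ball on which $V=0$ for all $n$. Put $K_k=S_k(f_0)$. By (A.4) and Lemma A.4, uniformly in $k\le Tt_n$,

$$V(Y_k)=V(Y_0)+M_k+k\gamma_n+K_k+o_P(r_n),\qquad S_k(f)=\nu(f)K_k+o_P(r_n).\tag{A.5}$$

We now use Skorokhod's reflection argument. Since $V\ge0$ and $K$ is nondecreasing, $K_k\ge L_k-o_P(r_n)$. Conversely, let $j<k$ be the last index with $f_0(Y_j)>0$. Then $V(Y_j)=0$, and so

$$K_k\le K_j+C\le-M_j-j\gamma_n+o_P(r_n)\le L_k+o_P(r_n).$$

If there is no such index, $K_k=0\le L_k$. Thus $K_k=L_k+o_P(r_n)$ uniformly, which proves (iii).

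(iv) The measure $\nu_\omega(dy)P\{X_0\in d\omega\}$ is $\sigma$-finite and invariant for $(Y_i,X_i)$. For a transformation which preserves a $\sigma$-finite measure, the ratio of the ergodic sums of an integrable function and of a positive integrable function converges a.e. (Chacon and Ornstein, 1960). We apply this to the shift on path space.

The law of $(Y_p,X_p)$ is absolutely continuous with respect to the invariant measure. Also $S_n(\rho^2)\uparrow\infty$ a.s., by (ii) and (iii). Hence the ratio converges a.s. from our initial value, and (ii) and (iii) identify its limit. ∎

By Lemma A.5(ii), $L_{t_nt}/r_n\Rightarrow\ell(t)$. Here $\ell(t)$ equals $t$ in Case I, $\ell_\mu(t)$ in Case II, and $\ell_1(t)$ in Case III.

Let $\eta_i$ denote either $\zeta_i$ or $\zeta_i^2-E(\zeta_i^2\mid\mathcal F_{i-1})$. In both cases $|\eta_i|$ is bounded by a fixed square integrable function of $(\epsilon_{i,1},\epsilon_{i,2})$. Since $w_i=1-|a_i|^2$, the conditional variance of $\eta_i$ is a continuous positive function $\varsigma(a_i)$ on the closed unit ball. We also regard $\varsigma$ as a function of $y=Y_{i-1}$.

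**Lemma A.6.** *Consider any of Cases I–III.*

*(i) For continuous vector-valued $\varphi$, $n^{-1/2}\sum_{i\le nt}\varphi(a_i)\eta_i$ converges weakly to a Wiener process with covariance $\pi_{\beta_0}(\varsigma\varphi\varphi^\top)$.*

*(ii) Let $f=w^{1/2}x$ or $f=w$, and $f_i=f(Y_{i-1},x_i)$. Then $\max_{i\le Tt_n}|f_i|^2=o_P(r_n)$ and, jointly with Lemma A.5(ii),*

$$r_n^{-1/2}\sum_{i\le t_nt}f_i\eta_i\Rightarrow B(\ell(t)),$$

*where $B$ is a Wiener process with covariance $\nu(\varsigma ff^\top)$, independent of $W$.*

*Proof.* Part (i) follows from Lemma A.5(i) and the martingale CLT.

For (ii), Lemma A.3(i) gives

$$E\max_{i\le Tt_n}|f_i|^2\le1+J^2+C_Tr_n\,E\big((1+|x_1|^2)1\{|x_1|>J\}\big)$$

for every $J>0$. This proves the first claim.

The rest is a discrete form of Knight's theorem on orthogonal martingales. Let $\Sigma=\nu(\varsigma ff^\top)/\nu(|f|^2)$, and consider the predictable clock $N_k'=\sum_{i\le k}|f_i|^2$. After time $Tt_n$, replace the terms $f_i\eta_i$ by independent $N(0,\Sigma)$ vectors, each of which advances the clock by one. Put

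$$B_n(s)=r_n^{-1/2}\sum_if_i\eta_i\,1\{N_i'\le sr_n\}.$$

By Lemma A.5(iii) and the first claim, the predictable covariance of $B_n(s)$ converges in probability to $s\Sigma$, and the Lindeberg condition holds. So $B_n$ converges to a Wiener process with covariance $\Sigma$.

By Lemma A.2, the predictable covariation of $B_n(s)$ and $t_n^{-1/2}M_{t_nt}$, for $t\le T$, is bounded by

$$C(r_nt_n)^{-1/2}S_{Tt_n}\big(|f|(1+|x|)\big)=O_P\big((r_n/t_n)^{1/2}\big)=o_P(1).$$

Every linear combination of values of the two processes is a sum of martingale differences whose predictable variation has a constant limit. The martingale CLT then shows that the two processes converge jointly, to independent limits. Substituting $s=N'_{t_nt}/r_n\Rightarrow\nu(|f|^2)\ell(t)$ completes the proof. ∎

In the last lemma, $\mathcal G_i$ is generated by all the covariates and by $Y_0,\dots,Y_i$.

**Lemma A.7.** *Let $P$ and $P'$ be two laws of (1.1) which differ only in that the covariate coefficient at time $i$ is $\lambda_i$ or $\lambda_i'$. Put $J_k=\sum_{i\le k}((\lambda_i'-\lambda_i)^\top b_i)^2$. For every bounded stopping time $\tau$ and every $\varepsilon>0$,*

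$$\sup_{\mathcal E\in\mathcal G_\tau}|P(\mathcal E)-P'(\mathcal E)|\le P\{J_\tau>\varepsilon\}+C\varepsilon^{1/2}.$$

*Proof.* Let $\mathcal L_k$ be the likelihood ratio on $\mathcal G_k$, and let $1-\delta_i=E((\mathcal L_i/\mathcal L_{i-1})^{1/2}\mid\mathcal G_{i-1})$. A shift of $y_i$ by $t$ is produced by shifting $\epsilon_{i,2}$ by $t$, and also by shifting $\epsilon_{i,1}$ by $tY_{i-1}/|Y_{i-1}|^2$. Hence $\delta_i\le C(J_i-J_{i-1})$.

Since $J$ is predictable, $\tau'=\min(\tau,\inf\{k:J_{k+1}>\varepsilon\})$ is a stopping time, and $J_{\tau'}\le\varepsilon$. The martingale $\mathcal L_k^{1/2}/\prod_{i\le k}(1-\delta_i)$ has mean one, so $E\mathcal L_{\tau'}^{1/2}\ge1-C\varepsilon$. Thus $P$ and $P'$ are within $C\varepsilon^{1/2}$ in total variation on $\mathcal G_{\tau'}$.

For $\mathcal E\in\mathcal G_\tau$, the event $\mathcal E\cup\{\tau'<\tau\}$ lies in $\mathcal G_{\tau'}$. Therefore $P'(\mathcal E)\le P(\mathcal E)+P\{J_\tau>\varepsilon\}+C\varepsilon^{1/2}$. The same bound holds for the complement of $\mathcal E$. ∎

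## B. Proofs

*Proof of Theorem 3.1.* Take the image of the measure of Lemmas A.4 and A.5 under $(y,\omega)\mapsto(y,\omega_1)$. The functions in the theorem belong to $\mathcal B$, so Cases I and II follow from Lemma A.5(ii) and (iii).

In Case III, $t_n=o(n)$ and $S_{Tt_n}(f)/r_n\Rightarrow\nu(f)\ell_1(T)$. By Lemma A.3(ii), for every $\varepsilon>0$,

$$\lim_{T\to\infty}\limsup_{n\to\infty}P\{S_n(|f|)-S_{Tt_n}(|f|)>\varepsilon r_n\}=0.\tag{B.1}$$

Finally, $\ell_1(T)$ increases to $\sup_{s\ge0}(-vW(s)-s)$, which is exponential with mean $v^2/2$. ∎

*Proof of Theorem 3.2.* By Lemma A.6(ii), $\max_{i\le n}|f_i|^2=o_P(r_n)$ and $r_n^{-1/2}\sum_{i\le n}f_i\eta_i\Rightarrow B(\ell)$, jointly with Theorem 3.1. In Case III this also uses (B.1) and Lenglart's inequality. The pair $(\ell,B(\ell))$ has the same law as $(\ell,\ell^{1/2}B(1))$, and $\ell>0$ a.s.

Let $H_n=\operatorname{diag}(n^{1/2}I_p,r_n^{1/2}I_d)$. The off-diagonal block of $H_n^{-1}G_nH_n^{-1}$ is bounded by

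$$(nr_n)^{-1/2}\sum_{i\le n}|b_i|=O_P\big((r_n/n)^{1/2}\big)=o_P(1).$$

Hence

$$H_n^{-1}G_nH_n^{-1}\Rightarrow\operatorname{diag}\big(\pi_{\beta_0}(uu^\top),\ \ell\,\nu(wxx^\top)\big).$$

Both blocks are nonsingular, by Lemma A.1(i), Theorem 3.1 and Assumption 2.2. Since $\widehat\theta_n-\theta_n=G_n^{-1}\sum_{i\le n} z_i\zeta_i$, the limits of $\widehat\beta_n$ and $\widehat\lambda_n$ follow from Lemma A.6. We also obtain

$$\sum_{i\le n}(\widehat\zeta_i-\zeta_i)^2=\sum_{i\le n}\big(z_i^\top(\widehat\theta_n-\theta_n)\big)^2=O_P(1).\tag{B.2}$$

Consider next the regression of $\zeta_i^2$ on the distinct entries of $a_ia_i^\top$ and on $w_i$. The same argument applies, with $f=w$ and the second choice of $\eta_i$. The first block of the limit is nonsingular because no nonzero quadratic form vanishes $\pi_{\beta_0}$-a.e.

Each regressor $c_i$ in this regression is predictable and bounded by one. Replacing $\zeta_i^2$ by $\widehat\zeta_i^2$ changes the corresponding score by

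$$-2\Big(\sum_{i\le n}c_i\zeta_iz_i^\top\Big)(\widehat\theta_n-\theta_n)+\sum_{i\le n}c_i(\widehat\zeta_i-\zeta_i)^2=O_P(1),$$

by Lenglart's inequality and (B.2). This is negligible, and (i) and (ii) follow.

For (iii), let $\varsigma$ be the conditional variance of $\zeta_i$. The entries of $\sum_{i\le n} b_ib_i^\top(\zeta_i^2-\varsigma(a_i))$ are martingales with predictable variation at most $C\max_i|b_i|^2\sum_i|b_i|^2=o_P(r_n^2)$. By (B.2), $\sum_i|b_i|^2(\widehat\zeta_i-\zeta_i)^2=o_P(r_n)$. The Cauchy–Schwarz inequality now gives the first of the relations

$$\sum_{i\le n}b_ib_i^\top\widehat\zeta_i^2=\sum_{i\le n}\varsigma(a_i)b_ib_i^\top+o_P(r_n),\qquad\sum_{i\le n}a_ia_i^\top\widehat\zeta_i^2=\sum_{i\le n}\varsigma(a_i)a_ia_i^\top+o_P(n).\tag{B.3}$$

The second is proved in the same way. Because the normalised $G_n$ is asymptotically block diagonal, $r_n\widehat V_n\Rightarrow\ell^{-1}\operatorname{Var}\mathcal N_\lambda$, jointly with the limit of $\widehat\lambda_n$. This proves (iii). ∎

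*Proof of Theorem 3.3.* (i) Apply Lemma A.7 with $\tau=n$. We have $J_n\le4\delta^2r_n^{-1}\sum_{i\le n}|b_i|^2$, and $r_n^{-1}\sum_{i\le n}|b_i|^2$ is tight by Theorem 3.1. For small $\delta$, the two laws are therefore eventually within $2\varepsilon$ in total variation. The open balls of radius $\delta r_n^{-1/2}$ around $\lambda_n$ and $\lambda_n'$ are disjoint, so the two error probabilities sum to at least $1-2\varepsilon$.

(ii) If $\gamma>0$, then $\sum_{i\ge1}|b_i|^2<\infty$ a.s., by Lemma A.3(ii). By Lemma A.7, for a fixed $\lambda'\ne\lambda$ close to $\lambda$, the two laws are within $1/2$ in total variation for all $n$. No estimator can then be consistent at both points.

If $\gamma=0$, $\widehat\lambda_n$ is consistent by Theorem 3.2. For $\gamma<0$, consistency is shown in Step 1 of the next proof. ∎

*Proof of Theorem 3.4.* We treat together the $\beta$-scheme for any $\gamma$ and the $\lambda$-scheme for $\gamma\le0$. In the first case let $f_i=a_i$ and read $N_n$ as $n$. In the second let $f_i=b_i$. We drop superscripts, and put $U_n=\sum_{i\le n}f_i\zeta_i$ and $\Gamma_n=\sum_{i\le n}f_iz_i^\top$.

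*Step 1.* We claim that, for some nonsingular $\Sigma$ and every $T$, the following hold.

(a) $\widehat C_m/N_m\to\Sigma$ in probability, and $N_m^{-1/2}\sum_if_i\zeta_i1\{N_i\le sN_m\}\Rightarrow\Sigma^{1/2}W(s)$. Moreover $N_m\to\infty$, and the clock passes $TN_m$ by a time which is $O_P(m)$, with steps which are uniformly $o_P(N_m)$ until then.

(b) $\sum_{i\le Tm}(z_i^\top(\widehat\theta_m-\theta))^2=O_P(1)$.

(c) $\sup_{n\ge m}|(\Gamma_n/N_n-\Gamma_m/N_m)(\widehat\theta_m-\theta)|=o_P(N_m^{-1/2})$.

Let $\gamma<0$. The recursion has a stationary ergodic causal solution $Y_i^*$, and $Y_i-Y_i^*\to0$ a.s. (Bougerol and Picard, 1992, Theorem 1.1). By the ergodic theorem, $n^{-1}G_n$ and $n^{-1}\sum_{i\le n}\varsigma(a_i)z_iz_i^\top$ converge a.s. The limits are nonsingular, since $Y_i^*$ has a density given the covariates. The martingale CLT gives $\widehat\theta_m-\theta=O_P(m^{-1/2})$. Together with the argument for (B.3), these facts give (a)–(c).

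Let $\gamma=0$. Properties (a) and (b) follow from Lemmas A.5 and A.6, Theorem 3.2 and (B.3). For the $\lambda$-scheme we use that $\ell(t)\to\infty$ and that, by independence, $s\mapsto B(s\ell(1))/\ell(1)^{1/2}$ has the law of $B$.

For the $\lambda$-scheme, (c) holds because $\Gamma_n/N_n$ converges a.s., by Lemma A.5(iv), and $\widehat\theta_m-\theta=O_P(N_m^{-1/2})$. For the $\beta$-scheme, $n^{-1}\sum_{i\le n} a_ia_i^\top$ converges a.s., and $\widehat\beta_m-\beta=O_P(m^{-1/2})$. Summing Lemma A.3(i) over dyadic $n$ gives

$$\sup_{n\ge m}n^{-1}\sum_{i\le n}|b_i|=O_P(m^{-1/2}).$$

Since $\widehat\lambda_m-\lambda=o_P(1)$, (c) follows.

Let $\gamma>0$. Then $\sum_{i\ge1}(|b_i|+|b_i|^2)<\infty$ a.s. The matrix $\sum_{i\ge1}b_ib_i^\top$ is a.s. nonsingular, because the $x_i$ span $\mathbb R^d$. Normalising $G_m$ and the scores by $\operatorname{diag}(m^{1/2}I_p,I_d)$ gives $\widehat\beta_m-\beta=O_P(m^{-1/2})$ and $\widehat\lambda_m-\lambda=O_P(1)$. With Lemma A.5(i), the martingale CLT and the argument for (B.3), this yields (a)–(c) for the $\beta$-scheme.

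*Step 2.* The normal equations read $U_m=\Gamma_m(\widehat\theta_m-\theta)$. Hence $Z_m(k)=U_{m+k}-\Gamma_{m+k}(\widehat\theta_m-\theta)$. By (c), uniformly in $k\ge1$,

$$Z_m(k)=U_{m+k}-(1+s_k)U_m+(1+s_k)\,o_P(N_m^{1/2}).\tag{B.4}$$

By (a), for $0<\delta<1<T$,

$$\max_{\delta\le s_k\le T}\frac{|\widehat C_m^{-1/2}Z_m(k)|}{g(s_k)}\Rightarrow\sup_{\delta\le s\le T}\frac{|W(1+s)-(1+s)W(1)|}{g(s)}.\tag{B.5}$$

It remains to control the two ends. For positive, nondecreasing, predictable weights $q_k$, summation by parts and Doob's inequality give

$$E\sup_k\frac{|U_{m+k}-U_m|^2}{q_k^2}\le C\,E\sum_k\frac{|f_{m+k}|^2}{q_k^2}.$$

We have $|f_{m+k}|^2\le N_m(s_k-s_{k-1})$, with $s_0=0$.

Take first $q_k=N_m^{1/2}g(s_k)$, and stop before $s_k$ exceeds $\delta$. The bound becomes $C\int_0^\delta g(s)^{-2}ds\le C\delta^{1-2\psi}$. In this range, (a), (b) and the Cauchy–Schwarz inequality also give

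$$|Z_m(k)-(U_{m+k}-U_m)|\le(N_ms_k)^{1/2}\,O_P(1).$$

The range $s_k\le\delta$ is therefore negligible as $\delta\to0$.

Take next $q_k=N_m^{1/2}g(\max(s_k,T))$. The bound becomes $C/T$. By (B.4), on the range $s_k\ge T$ the ratio $Z_m(k)/(N_m^{1/2}g(s_k))$ differs from $-N_m^{-1/2}U_m$ by a term which vanishes uniformly in probability, as $m\to\infty$ and then $T\to\infty$. So this range adds nothing to the value at $s=T$ in the limit.

The limit process behaves in the same way at both ends. Hence (B.5) extends to $0<s<\infty$. Comparing covariances shows that $(W(1+s)-(1+s)W(1))/(1+s)$ has the law of the process $W(s/(1+s))$. The limit is thus $\sup_{0<t\le1}|W(t)|/t^\psi$, and the false alarm probability tends to $\alpha$.

*Step 3.* Consider finally the $\lambda$-scheme with $\gamma>0$. We have $\sum_{i>m}(|b_i|+|b_i|^2)\to0$ a.s., and $\widehat\theta_m-\theta=O_P(1)$. By Lenglart's inequality, $\sup_k|Z_m^\lambda(k)|=o_P(1)$. On the other hand, $\widehat C_m^\lambda\ge I$ and $g(s_k^\lambda)\ge g(1/N_\infty)>0$. So the probability of an alarm tends to zero. ∎

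*Proof of Theorem 3.5.* Put $n^*=m+k^*$ and $t^*=\lim n^*/m$.

(i) Apply (A.5) up to time $n^*$. Apply it again from time $n^*$, with the random initial value $Y_{n^*}$ and the parameter $(\beta,\lambda+\Delta_m)$, as Lemmas A.3 and A.4 allow. Let $\nu'$ be the normalised functional at the limit of this parameter.

The objects $V$, $\pi_\beta$ and $v$ do not depend on $\lambda$, so the proof of Lemma A.5(ii) applies across the break. Joining the two pieces gives, uniformly in $k\le Tm$,

$$V(Y_k)=M_k+K_k+o_P(m^{1/2}),$$

where $K$ is nondecreasing, has bounded steps, and increases only from states with $V=0$. In addition, uniformly in $n^*\le k\le Tm$,

$$\sum_{n^*<i\le k}b_ib_i^\top=\nu'(wxx^\top)(K_k-K_{n^*})+o_P(m^{1/2}).\tag{B.6}$$

The reflection argument of Lemma A.5 yields

$$m^{-1/2}\big(V(Y_{mt}),K_{mt}\big)\Rightarrow\big(vW(t)+\ell_0(t),\ \ell_0(t)\big).$$

Let $t^\circ$ be the first zero of $vW+\ell_0$ after $t^*$. Almost surely, this process is positive on $[t^*,t^\circ)$, and $\ell_0(t^\circ+\varepsilon)>\ell_0(t^*)$ for all $\varepsilon>0$.

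Now $|Y_k|\le m$ implies $V(Y_k)=O(\log m)$. Conversely, for large $m$, $K$ can increase only when $|Y_k|\le m$. These two facts give $(m+R_m)/m\Rightarrow t^\circ$, jointly with the convergence above.

By Lévy's theorem, $vW+\ell_0$ has the law of $v|W|$. The time which $W$ needs to reach zero from a point $y$ has the law of $y^2/\mathcal N^2$, with $\mathcal N$ standard normal. Hence $(t^\circ-t^*)/t^*$ is the squared ratio of two independent standard normal variables. This proves (i). The same argument applies under $P_0$.

(ii) For $n^*<i\le m+R_m$ we have $w_i\le m^{-2}$. Apply Lemma A.7 with $\tau=\min(m+R_m,Tm)$. Then

$$J_\tau\le|\Delta_m|^2m^{-2}\sum_{i\le Tm}|x_i|^2=o_P(1).$$

So the total variation distance between $P_0$ and $P_A$ on $\mathcal G_\tau$ tends to zero. Since $R_m=O_P(m)$ under both laws, letting $T\to\infty$ proves (ii).

(iii) Let $k=R_m+\lfloor\varepsilon m\rfloor$, which is $O_P(m)$. Then

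$$Z_m^\lambda(k)=\sum_{n^*<i\le m+k}b_ib_i^\top\Delta_m+\sum_{m<i\le m+k}b_i\zeta_i-\sum_{m<i\le m+k}b_iz_i^\top(\widehat\theta_m-\theta).$$

By Lemma A.3(i), Lenglart's inequality and Theorem 3.2, the last two sums are $O_P(m^{1/4})$. By (B.6),

$$m^{-1/2}\sum_{n^*<i\le m+k}b_ib_i^\top\Rightarrow\big(\ell_0(t^\circ+\varepsilon)-\ell_0(t^*)\big)\,\nu'(wxx^\top),$$

which is a.s. positive definite. Since $m^{1/4}|\Delta_m|\to\infty$, it follows that $m^{-1/4}|Z_m^\lambda(k)|\to\infty$ in probability.

Finally, $\widehat C_m^\lambda=O_P(m^{1/2})$. Also $s_k^\lambda=O_P(1)$, because $N_{m+k}=O_P(m^{1/2})$ and $m^{-1/2}N_m$ has a positive weak limit. The detector therefore exceeds the boundary at time $k$ with probability tending to one. ∎
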